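# The Sample Average Approximation Method Is Nearly as Good as Any Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We compare the *Sample Average Approximation* (SAA) method with all other ways of solving a stochastic optimization problem from samples, and prove a transfer theorem. If some algorithm has an error guarantee that survives changes in the distribution and in the first-stage costs, then the SAA method has the same guarantee, with a sample that is larger by roughly the number of decision variables. We determine this factor up to a constant, both for 0/1 problems and for convex problems.

In a 2-stage problem one buys resources at known prices, observes a random *scenario*, and then pays for the recourse that this scenario requires. Formally, there is a set $X\subseteq\mathbb R^m$ of first-stage decisions, a price vector $w$, and a recourse cost $f_A(x)$ for each scenario $A\in\mathcal A$. Scenario $A$ has probability $p_A$, and the aim is to minimize $h(x)=w\cdot x+\sum_A p_Af_A(x)$ over $X$. The distribution $p$ is available only through a black box that returns independent samples. We take $\mathcal A$ to be finite; none of our upper bounds depends on its size.

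## 2 The Sample Average Approximation method and its competitors

The SAA method draws $\mathcal N$ scenarios, replaces $p$ by their empirical distribution $\hat p$, and minimizes the resulting function $\hat h$. One wants every near-optimal solution of this problem to be near-optimal for $h$.

The known bounds on $\mathcal N$ each rest on a structural assumption. Kleywegt, Shapiro and Homem-de-Mello [12] use a variance parameter. Swamy and Shmoys [17], and Charikar, Chekuri and Pál [4], use the largest ratio $\lambda$ of second-stage to first-stage costs. Carmon, Livni and Yehudayoff [3] and Cheng et al. [5] give sharp bounds for Lipschitz classes.

Swamy and Shmoys also suggested a general principle: a guarantee for any algorithm that computes approximate subgradients by a uniform sampling procedure should carry over to the SAA method. They proposed multi-stage programs as a test case, and treated one class of these in [18].

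We prove such a principle for additive guarantees, with no restriction on how the algorithm works. Suppose that some algorithm uses $n$ samples and finds a solution within $\epsilon$ of the optimum with probability $3/4$, whatever the distribution and the prices are. We show the following.

- If $X\subseteq\{0,1\}^m$ and the recourse costs are *arbitrary*, then the SAA method does the same with $O(nm\log m)$ samples.
- If the costs are convex with Lipschitz constant $K$, and $X$ is *any* compact set of diameter $R$, then $O\bigl(nm\log^2\frac{KR}{\epsilon}\bigr)$ samples suffice. This includes mixed-integer first stages.
- Both bounds are tight up to constant factors, including their logarithms (Section 4).

A further factor of about $1/\kappa^2$ reduces the error to $\kappa\epsilon$. The upper bounds also hold instance by instance, since the competing algorithm may know $p$ and needs to work only for distributions near $p$. For 2-stage linear programs the sample average problem is a linear program. So if any algorithm, however slow, achieves the guarantee with polynomially many samples, then the SAA method achieves it in polynomial time.

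Section 5 extends the principle to convex $k$-stage programs, where $\tilde O(k^2mn)$ samples per node of the scenario tree suffice. Section 6 shows that the optimal *value* transfers with no loss in the dimension and no assumption about prices: if some algorithm has expected error $\epsilon$, then the bias of the SAA value is at most $(1+12n/\mathcal N)\epsilon$.

For solutions, some assumption about prices is necessary. Let $X=\{0,1\}$ and $w=0$, and take two scenarios with recourse costs $0$ and $Mx$. The decision $x=0$ is always optimal, so no samples are needed. But if the second scenario has probability $2\epsilon/M$, then the SAA method needs $\Omega(M/\epsilon)$ samples to reject $x=1$. Our hypothesis also allows probability about $1/n$ to move to any scenario, so it does not cover guarantees that hold only under moment conditions on the distribution.

For binary classification it is classical that empirical minimization learns whatever can be learned [2]. Shalev-Shwartz et al. [14] showed that this fails in stochastic convex optimization, and Feldman [9] showed that the loss can be linear in $m$. Our result bounds the loss for every family of recourse costs. Duchi and Ruan [8] and Yang and Yuan [20] study asymptotic local optimality for smooth and for linear problems. Local models in which the SAA method is suboptimal appear in [11, 20].

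Our proof starts from Le Cam's two-point method, used with the Hellinger distance as in Donoho and Liu [7]. Foster et al. [10] showed, for bounded losses, that Hellinger lower bounds of this kind can be matched up to the logarithm of the number of decisions, by an algorithm that optimizes over the whole model. The SAA method sees only the sampled scenarios, so we must show that the unsampled ones are harmless. We do this by repeatedly halving a change in prices. This device is modelled on the bisection argument that Swamy and Shmoys [17] carry out in the space of decisions.

## 3 Analysis of the SAA method

Write $h_A(x)=w\cdot x+f_A(x)$, and $h_q=\sum_Aq_Ah_A$ for a distribution $q$. The true problem and the sample average problem are

$$\min_{x\in X}\ h(x)=h_p(x),\tag{P}$$

$$\min_{x\in X}\ \hat h(x)=h_{\hat p}(x).\tag{SAA-P}$$

Let $x^*$ be an optimal solution to (P), with value $OPT$. Fix $\epsilon>0$ and a norm, with dual norm $\|\cdot\|_*$, in which $X$ has diameter at most $R$. We treat two cases together. Each comes with a radius $r$ of price changes.

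- *Binary case.* $X\subseteq\{0,1\}^m$ and the $f_A$ are arbitrary real functions. We use the $\ell_1$ norm, $R=m$ and $r=7\epsilon$.
- *Convex case.* $X$ is compact, and every $h_A$ is convex and $K$-Lipschitz on $\mathbb R^m$. We take $r=K$, and assume without loss of generality that $KR\ge2\epsilon$.

A point of $X$ is *$\Delta$-optimal for $(q,u)$* if it minimizes $h_q(x)+u\cdot x$ over $X$ to within an additive $\Delta$. We omit $u$ when it is zero.

The Hellinger distance is the metric given by $H(q,q')^2=\sum_A(\sqrt{q_A}-\sqrt{q'_A})^2$. We use three standard facts [19, Section 2.4]. First, $H(q,q')^2\le\|q-q'\|_1$. Second, $H(q,q')^2\le \mathrm{KL}(q\|q')$. Third, the laws of $n$ samples from $q$ and from $q'$ have total variation distance at most $\sqrt n\,H(q,q')$.

For a convex set $\mathcal C$ of distributions, $\Pr[\hat p\in\mathcal C]\le\exp(-\mathcal N\inf_{q\in\mathcal C}\mathrm{KL}(q\|p))$ [6]. Hence

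$$\Pr[\hat p\in\mathcal C]\le\exp\Bigl(-\mathcal N\inf_{q\in\mathcal C}H(p,q)^2\Bigr).\tag{1}$$

**Definition 3.1** *Problem* (P) *is $(n,\epsilon)$-solvable if for every $u$ with $\|u\|_*\le r$ there is a randomized algorithm with the following property. For every $q$ with $H(p,q)\le1/\sqrt n$, given $n$ samples from $q$, it returns a point that is $\epsilon$-optimal for $(q,u)$ with probability at least $3/4$.*

The algorithm may depend on $u$, on $p$ and on all the functions $f_A$, and its running time is unrestricted. In the binary case, each price changes by at most $7\epsilon$.

The proof has two parts. We first show that solvability limits how much any single scenario can prefer one near-optimal point to another. Thus a bound resembling the one on $\lambda$ is a consequence of solvability. We then deduce that a bad point looks good only under distributions that are far from $p$, and apply (1).

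Assume that (P) is $(n,\epsilon)$-solvable. Let $J\ge0$ be an integer with $2^{-J}rR\le\epsilon$, and set

$$\Lambda=81(J+4)\,n .$$

Call a distribution $q$ *central* if $H(p,q)\le\frac1{2\sqrt n}$. The competing algorithm enters only through the next claim.

**Claim 3.2** *Let $q,q'$ be within distance $1/\sqrt n$ of $p$, with $H(q,q')<\frac1{2\sqrt n}$, and let $\|u\|_*\le r$. Then some point is $\epsilon$-optimal for both $(q,u)$ and $(q',u)$.*

**Proof :** Run the algorithm for $u$ on samples from $q$. Its output is $\epsilon$-optimal for $(q,u)$ with probability at least $\frac34$. It is $\epsilon$-optimal for $(q',u)$ with probability greater than $\frac34-\frac12$. So the two events intersect. ■

For the next two lemmas, fix a central $q$ and a scenario $A$. Let $\mathbf 1_A$ be the point mass at $A$, and put

$$\eta=\tfrac1{27n},\qquad Q=(1-\eta)q+\eta\mathbf 1_A,\qquad Q'=(1-3\eta)q+3\eta\mathbf 1_A,\qquad g=h_A-h_q.$$

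Then $h_q=h_Q-\eta g$ and $h_{Q'}=h_Q+2\eta g$. Since $H(q,Q')^2\le6\eta<\frac1{4n}$, Claim 3.2 applies to $q$ and $Q'$.

**Lemma 3.3** *If $x$ is $4\epsilon$-optimal for $q$, then $x$ is optimal for $(Q,u)$ for some $u$ with $\|u\|_*\le r$.*

**Proof :** In the convex case, let $-u$ be a subgradient of $h_Q$ at $x$.

In the binary case let $\chi_i=1-2x_i$, so that $\chi\cdot(y-x)$ is the Hamming distance between $y$ and $x$. For $(q,6\epsilon\chi)$, every $y\ne x$ costs at least $2\epsilon$ more than $x$. The point given by Claim 3.2 must therefore be $x$, so $x$ is $\epsilon$-optimal for $(Q',6\epsilon\chi)$. Since $Q$ is a mixture of $q$ and $Q'$, the point $x$ is also $\epsilon$-optimal for $(Q,6\epsilon\chi)$. It is then optimal for $(Q,7\epsilon\chi)$. ■

**Lemma 3.4** *Let $\|u\|_*\le r$, and let $z$ minimize $G(x)=h_Q(x)+u\cdot x$ over $X$. Then for every $z'\in X$,*

$$\eta\bigl(g(z)-g(z')\bigr)\le\tfrac32\epsilon+\tfrac12\bigl(G(z')-G(z)\bigr).$$

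**Proof :** Let $y$ be $\epsilon$-optimal for both $(q,u)$ and $(Q',u)$. Then

$$G(y)-\eta g(y)\le G(z)-\eta g(z)+\epsilon,\qquad G(y)+2\eta g(y)\le G(z')+2\eta g(z')+\epsilon.$$

Since $G(y)\ge G(z)$, the first inequality gives $\eta(g(z)-g(y))\le\epsilon$, and the second gives $2\eta(g(y)-g(z'))\le\epsilon+G(z')-G(z)$. Add half of the latter bound to the former. ■

Applied directly with the $u$ of Lemma 3.3, this inequality is too weak, because $G(z')-G(z)$ may be as large as $rR$. We therefore remove the price change in stages, so that these terms telescope.

**Lemma 3.5** *Let $q$ be central, let $x,y$ be $4\epsilon$-optimal for $q$, and define*

$$Z_A=\bigl(h_A(x)-h_A(y)\bigr)-\bigl(h_q(x)-h_q(y)\bigr).$$

*Then $|Z_A|\le\Lambda\epsilon$ for every scenario $A$.*

**Proof :** Fix $A$, and let $z$ be optimal for $Q$. Take $u$ from Lemma 3.3 and let $u_j=2^{-j}u$. For $j=0,\dots,J$ let $z_j$ be optimal for $(Q,u_j)$, with $z_0=x$. Put $z_{J+1}=z$ and

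$$\rho_j=h_Q(z_{j+1})-h_Q(z_j)+u_j\cdot(z_{j+1}-z_j).$$

By Lemma 3.4, $\eta(g(z_j)-g(z_{j+1}))\le\frac32\epsilon+\frac12\rho_j$ for $j=0,\dots,J$.

For $j<J$, the point $z_{j+1}$ is optimal for $(Q,u_j/2)$. This gives $u_j\cdot(z_{j+1}-z_j)\le2(h_Q(z_j)-h_Q(z_{j+1}))$, and hence $\rho_j\le h_Q(z_j)-h_Q(z_{j+1})$. Since $z$ minimizes $h_Q$, we also have $\rho_J\le2^{-J}rR\le\epsilon$. Therefore

$$\sum_{j=0}^J\rho_j\le h_Q(x)-h_Q(z)+\epsilon.$$

Let $t=\eta(g(x)-g(z))$. As $x$ is $4\epsilon$-optimal for $q$,

$$0\le h_Q(x)-h_Q(z)=h_q(x)-h_q(z)+t\le4\epsilon+t.$$

Summing the $J+1$ inequalities from Lemma 3.4 now gives $t\le\frac32(J+1)\epsilon+\frac12(5\epsilon+t)$. So $-4\epsilon\le t\le(3J+8)\epsilon$.

The same bounds hold for $y$, with the same point $z$. Thus $|Z_A|=|g(x)-g(y)|\le(3J+12)\epsilon/\eta=\Lambda\epsilon$. ■

**Lemma 3.6** *Let $q$ be central, let $x,y$ be $4\epsilon$-optimal for $q$, and let $\kappa\in(0,1]$. If $H(q,q')^2\le\frac{\kappa^2}{200\Lambda}$, then*

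$$\bigl|\bigl(h_{q'}(x)-h_{q'}(y)\bigr)-\bigl(h_q(x)-h_q(y)\bigr)\bigr|\le\kappa\epsilon/2.$$

**Proof :** Define $Z_A$ as in Lemma 3.5, so that $\sum_Aq_AZ_A=0$, and let $\sigma^2=\sum_Aq_AZ_A^2$. We first show that $\sigma^2\le10\Lambda\epsilon^2$. Suppose that $\sigma>0$, and set

$$\theta=\min\Bigl(\frac1{\Lambda\epsilon},\frac1{5\sigma\sqrt n}\Bigr),\qquad q^\pm_A=q_A(1\pm\theta Z_A).$$

By Lemma 3.5, $q^+$ and $q^-$ are distributions. Since $|\sqrt{1+a}-1|\le|a|$, we have $H(q,q^\pm)\le\theta\sigma\le\frac1{5\sqrt n}$. So Claim 3.2 gives a point $z$ that is $\epsilon$-optimal for both, and

$$2h_q(z)\le h_{q^-}(x)+h_{q^+}(y)+2\epsilon=h_q(x)+h_q(y)-\theta\sigma^2+2\epsilon\le2h_q(z)+10\epsilon-\theta\sigma^2.$$

Hence $\theta\sigma^2\le10\epsilon$, which gives $\sigma^2\le\max(10\Lambda,2500n)\epsilon^2=10\Lambda\epsilon^2$.

Now let $d_A=\sqrt{q'_A}-\sqrt{q_A}$, so that $q'_A-q_A=2\sqrt{q_A}\,d_A+d_A^2$. By the Cauchy–Schwarz inequality, the quantity to be bounded is

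$$\Bigl|\sum_A(q'_A-q_A)Z_A\Bigr|\le2\sigma H(q,q')+\Lambda\epsilon H(q,q')^2\le\Bigl(\frac1{\sqrt5}+\frac1{200}\Bigr)\kappa\epsilon\le\frac{\kappa\epsilon}2.\qquad■$$

**Lemma 3.7** *Let $\kappa\in(0,1]$ and $\rho\in[0,2\epsilon]$. If $x\in X$ and $h(x)>OPT+\rho+\kappa\epsilon/2$, then*

$$\Pr\bigl[\hat h(x)\le\hat h(x^*)+\rho\bigr]\le\exp\Bigl(-\frac{\mathcal N\kappa^2}{200\Lambda}\Bigr).$$

**Proof :** By (1), it suffices to rule out a distribution $q$ with $h_q(x)\le h_q(x^*)+\rho$ and $H(p,q)^2\le\frac{\kappa^2}{200\Lambda}$.

Such a $q$ is central, and Claim 3.2 gives a point $y$ that is $\epsilon$-optimal for both $p$ and $q$. Lemma 3.6, applied at $p$ to the points $x^*$ and $y$, shows that $h_q(x^*)\le h_q(y)+\epsilon/2$. So both $x^*$ and $x$ are $4\epsilon$-optimal for $q$. Applying Lemma 3.6 at $q$ to these two points gives $h(x)-h(x^*)\le\rho+\kappa\epsilon/2$, a contradiction. ■

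**Theorem 3.8** *There is an absolute constant $C$ such that the following holds. Let* (P) *be $(n,\epsilon)$-solvable, and let $\kappa\in(0,1]$, $\delta\in(0,1)$ and $\rho\in[0,\epsilon]$. Suppose that*

$$\mathcal N\ge\frac{Cn}{\kappa^2}\,\log(2m)\,\log\frac{|X|}\delta\qquad\text{in the binary case,}$$

$$\mathcal N\ge\frac{Cn}{\kappa^2}\,\log\frac{KR}{\epsilon}\,\Bigl(m\log\frac{KR}{\kappa\epsilon}+\log\frac1\delta\Bigr)\qquad\text{in the convex case.}$$

*Then, with probability at least $1-\delta$, every $x\in X$ with $\hat h(x)\le\hat h(x^*)+\rho$ satisfies $h(x)\le OPT+\rho+\kappa\epsilon$. In particular, this holds for every $\rho$-optimal solution to* (SAA-P).

**Proof :** Take $J=\lceil\log_2(rR/\epsilon)\rceil$. In the binary case $\Lambda=O(n\log2m)$, and we apply Lemma 3.7 with a union bound over $X$.

In the convex case $\Lambda=O(n\log\frac{KR}\epsilon)$. Let $Y$ be a maximal subset of $X$ with pairwise distances greater than $\frac{\kappa\epsilon}{4K}$. Comparing volumes gives $|Y|\le(1+\frac{8KR}{\kappa\epsilon})^m$. Apply Lemma 3.7 to the points of $Y$, with $\rho+\kappa\epsilon/4$ in place of $\rho$. With probability at least $1-\delta$, every $y\in Y$ with $\hat h(y)\le\hat h(x^*)+\rho+\kappa\epsilon/4$ has $h(y)\le OPT+\rho+3\kappa\epsilon/4$. Moving from any $x\in X$ to the nearest point of $Y$ changes $h$ and $\hat h$ by at most $\kappa\epsilon/4$, and the result follows. ■

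**Programs with bounded inflation.** As an illustration we recover the convergence theorem of [17]. There the feasible region is a polytope $\mathcal P\subseteq\mathbb R^m_{\ge0}$, the expected recourse cost is nonnegative, and the subgradients of each $f_A$ lie between $-\lambda w$ and $\mathbf 0$. Assume that $w>\mathbf 0$ and $OPT>0$, let $\gamma\in(0,1)$, and let $X=\{x\in\mathcal P:w\cdot x\le2\,OPT\}$.

Each $f_A$ varies by at most $2\lambda\,OPT$ on $X$. So an optimal point for $(p,u)$ is $(4\lambda\,OPT/\sqrt n)$-optimal for $(q,u)$ whenever $H(p,q)\le1/\sqrt n$, and the problem on $X$ is $(\lceil16\lambda^2/\gamma^2\rceil,\gamma\,OPT)$-solvable. In the norm $\sum_iw_i|x_i|$ we may take $K=\lambda$ and $R=4\,OPT$. Theorem 3.8 then gives a $(1+\gamma)$-approximation from $O\bigl(m\frac{\lambda^2}{\gamma^2}\log^2\frac{4\lambda}\gamma\bigr)$ samples, for constant $\delta$.

On the same event, no minimizer of $\hat h$ over $\mathcal P$ lies outside $X$. By convexity, such a minimizer would yield a point $x\in X$ with $\hat h(x)\le\hat h(x^*)$ and $h(x)\ge w\cdot x=2\,OPT$.

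## 4 Tightness of the bounds

We use Feldman's idea [9] of placing independent random penalties near many well-separated points. Our penalties are logarithmic. A smoothed estimate then handles them with error $O(1/n)$, however high they are.

**Lemma 4.1** *Let $a$ be convex and continuous on $[0,D]$, and let $b>0$ and $\pi\in[0,1]$. Let $S$ be binomial with parameters $n$ and $\pi$, put $\tilde\pi=\frac{S+1}{n+1}$, and let $\tilde d$ minimize $a(d)-\tilde\pi\ln(d+b)$ on $[0,D]$. Then $\tilde d$ has expected error at most $1/n$ for the objective $a(d)-\pi\ln(d+b)$.*

**Proof :** Take any $d$, and let $s=\frac{d+b}{\tilde d+b}$. The first-order condition at $\tilde d$ gives $a(d)-a(\tilde d)\ge\tilde\pi(s-1)$. So the cost of $\tilde d$ exceeds that of $d$ by at most

$$\pi\ln s-\tilde\pi(s-1)\le\pi\ln(\pi/\tilde\pi)-\pi+\tilde\pi,$$

where $0\ln0=0$. Since $\mathrm E[\pi/\tilde\pi]=1-(1-\pi)^{n+1}\le1$, the first term on the right has nonpositive expectation, by Jensen's inequality. Finally, $\mathrm E[\tilde\pi]-\pi\le1/n$. ■

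**Theorem 4.2** *There is an absolute constant $c>0$ such that the following holds. Let $n\ge32$ and $\epsilon=8/n$, and consider either*

*(a) the binary case, with $m\ge\max(n,1000)$ and $\mathcal N\le c\,nm\log m$, or*

*(b) the convex case, with $X$ the Euclidean unit ball, $m\ge2$, $K\ge\max(n,3^8)$ and $\mathcal N\le c\,nm\log^2\frac{KR}{\epsilon}$, where $R=2$.*

*There is an instance such that, for every distribution and every price vector, an $\epsilon$-optimal point can be found from $n$ samples with probability at least $3/4$. Yet, with probability at least $1/2$,* (SAA-P) *has an optimal solution that is not $\epsilon$-optimal for* (P).

**Proof :** We choose a finite set $\mathcal V\subseteq X$, parameters $D,b>0$, and for each $v\in\mathcal V$ an affine function $d_v\ge0$ on $X$ with $d_v(v)=0$. The choices make the sets $C_v=\{x\in X:d_v(x)\le D\}$ pairwise disjoint.

In case (a), let $X=\{0,1\}^m$, let $d_v$ be the Hamming distance to $v$, and set $D=\lfloor m/10\rfloor$ and $b=\sqrt n$. Let $\mathcal V$ be a maximal set with pairwise distances greater than $2D$. By Hoeffding's inequality, a Hamming ball of radius $m/5$ contains at most an $e^{-0.18m}$ fraction of the cube. So $|\mathcal V|\ge e^{m/6}$.

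In case (b), let $d_v(x)=1-v\cdot x$, $D=K^{-1/2}$ and $b=1/K$. Take a maximal $3\sqrt D$-separated subset of the unit ball of $\mathbb R^{m-1}$, and lift it to a hemisphere to obtain a set $\mathcal V$ of unit vectors. Then $|\mathcal V|\ge(3\sqrt D)^{-(m-1)}\ge K^{(m-1)/8}$. Each $C_v$ lies within distance $\sqrt{2D}$ of $v$, so these sets are disjoint.

In both cases let $w=0$, let the scenarios be the subsets $A\subseteq\mathcal V$, and define

$$\psi(d)=\max\Bigl(0,\ln\frac{D+b}{d+b}\Bigr),\qquad f_A(x)=\max_{v\in A}\psi(d_v(x)),\qquad f_\emptyset=0.$$

In case (b), extending $\psi$ along its tangent for $d<0$ makes every $f_A$ convex and $K$-Lipschitz on $\mathbb R^m$.

*The algorithm.* Given prices $u$, let $x_0$ minimize $u\cdot x$ over $X$. If $x_0$ lies in no $C_v$, then it has no recourse cost and is optimal.

Otherwise $x_0\in C_v$ for one $v$. Let $a(d)=\min\{u\cdot x:x\in X,\ d_v(x)=d\}$. In case (b) this function is convex and continuous. In case (a), $a(d)-u\cdot v$ is the sum of the $d$ smallest numbers among the $u_i(1-2v_i)$, so its linear interpolation is convex.

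The function $a$ is minimized at $d_v(x_0)\le D$. Hence every point outside $C_v$ costs at least $a(D)$, which is the cost of a point of $C_v$. On $C_v$ the expected recourse cost is $\pi\psi(d_v(x))$, where $\pi=\Pr[v\in A]$. So the problem reduces to minimizing $a(d)-\pi\ln(d+b)$ over $0\le d\le D$, and we use Lemma 4.1.

In case (a) we round $\tilde d$ randomly to an adjacent integer, preserving its mean. This adds at most $\frac1{8b^2}=\frac1{8n}$ to the expected cost. In both cases the expected error is below $2/n=\epsilon/4$, and Markov's inequality gives success probability at least $3/4$.

*The SAA method.* Let $p$ put each $v$ into $A$ independently with probability $\pi=2\epsilon/\psi(0)$. Since $\psi(0)\ge1$, we have $\pi\le1/2$. Then $OPT=0$, while $h(v)=2\epsilon$ for every $v\in\mathcal V$.

A point $v$ that appears in no sampled scenario has $\hat h(v)=0$, and so is optimal for (SAA-P). These events are independent for different $v$, and each has probability $(1-\pi)^{\mathcal N}\ge e^{-2\pi\mathcal N}$. So one of them occurs with probability at least $1-1/e$ whenever

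$$\mathcal N\le\frac{\ln|\mathcal V|}{2\pi}=\frac{n\,\psi(0)\ln|\mathcal V|}{32}.$$

In case (a), $\psi(0)=\Omega(\log m)$ and $\ln|\mathcal V|=\Omega(m)$. In case (b), $\psi(0)=\Omega(\log K)$, $\ln|\mathcal V|=\Omega(m\log K)$ and $KR/\epsilon\le K^2$. ■

In case (a) the failure does not depend on how ties are broken. Add $\frac1{2n}$ to every $f_A(x)$ with $x\notin\mathcal V$. The expected error of the algorithm stays below $2/n$, and on the event above *every* optimal solution to (SAA-P) has error greater than $\epsilon$.

## 5 Extension to multi-stage programs

A $k$-stage program is given by a finite tree with its root at level $1$ and its leaves at level $k$. At an internal node $v$ on level $t$, one chooses a decision from a compact convex set $\mathcal P_v\subseteq\mathbb R^{m_t}$. The process then moves to a child drawn from a distribution $p^v$. The black box samples a child of any requested node.

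Let $m=m_1+\dots+m_{k-1}$. Each leaf $A$ has a cost $V_A:\mathbb R^m\to\mathbb R$, which accounts for all the decisions on its path and for the final recourse. We assume that $V_A$ is convex and $K$-Lipschitz in the Euclidean norm. Let $X_v$ be the product of the decision sets on the path from the root to $v$, inclusive. We assume that each $X_v$ has diameter at most $R$, where $KR\ge2\epsilon$. For internal $v$, define

$$F_v=\sum_Ap^v_AV_A,\qquad V_v(x)=\min_{z\in\mathcal P_v}F_v(x,z),$$

where $A$ ranges over the children of $v$. These functions are again convex and $K$-Lipschitz. The first-stage problem is to minimize $F_{\rm root}$.

The SAA method samples $\mathcal N$ children of the root, then $\mathcal N$ children of each sampled node independently, and so on. It defines $\hat F_v$ and $\hat V_v$ by the same recursion on the sampled tree. Bounds under structural assumptions appear in [15, 18].

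**Definition 5.1** *The program is $(n,\epsilon)$-solvable online if, for every linear function $u\cdot x$ added to the leaf costs, there is a policy with the following property. For all transition probabilities, it calls the black box at most $n$ times during a run, and its expected cost is within $\epsilon/4$ of the optimum.*

We need a notion of approximation that passes through the recursion. As with the approximate subgradients of [16, 17], we allow an error that depends on the function itself. For a convex function $F$, let

$$\Gamma_F(x,y)=F(x)+F(y)-2F\bigl(\tfrac{x+y}2\bigr)\ge0.$$

We say that $F'$ is *$\omega$-close* to $F$ on a convex set if $e=F'-F$ satisfies $|e(x)-e(y)|\le\omega(\epsilon+\Gamma_F(x,y))$ for all $x,y$ in the set.

**Lemma 5.2** *Let $\omega\le1/2$, and let all the functions below be finite and convex.*

*(i) If each $F'_i$ is $\omega$-close to $F_i$, then the average of the $F'_i$ is $\omega$-close to the average of the $F_i$.*

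*(ii) If $F'$ is $\omega$-close to $F$ on $X\times\mathcal P$, with $\mathcal P$ compact and convex, then $V'=\min_{z\in\mathcal P}F'(\cdot,z)$ is $\omega$-close to $V=\min_{z\in\mathcal P}F(\cdot,z)$ on $X$.*

*(iii) If $F''$ is $\omega$-close to $F'$, and $F'$ is $\omega'$-close to $F$, then $F''$ is $(\omega+2\omega')$-close to $F$.*

**Proof :** Part (i) holds because $\Gamma_F$ is linear in $F$. In the other parts, let $e=F'-F$.

For (ii), let $z$ attain $V(x)$, let $z'$ attain $V'(y)$, and put $s=F(y,z')-V(y)\ge0$. Then $\Gamma_F((x,z),(y,z'))\le\Gamma_V(x,y)+s$. Hence

$$(V'-V)(x)-(V'-V)(y)\le e(x,z)-e(y,z')-s\le\omega\bigl(\epsilon+\Gamma_V(x,y)\bigr).$$

Exchanging $x$ and $y$ gives the other direction.

For (iii), let $c=\frac{x+y}2$. Convexity gives $\Gamma_F(x,c)+\Gamma_F(y,c)\le\Gamma_F(x,y)$. Therefore

$$\Gamma_{F'}(x,y)=\Gamma_F(x,y)+e(x)+e(y)-2e(c)\le\Gamma_F(x,y)+\omega'\bigl(2\epsilon+\Gamma_F(x,y)\bigr).$$

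So $\epsilon+\Gamma_{F'}\le(1+2\omega')(\epsilon+\Gamma_F)$. The two errors then add up to at most $\omega(1+2\omega')+\omega'\le\omega+2\omega'$ times $\epsilon+\Gamma_F$. ■

**Lemma 5.3** *Let the program be $(n,\epsilon)$-solvable online, let $\omega\in(0,1]$, and define $\Lambda$ with $J=\lceil\log_2\frac{2KR}\epsilon\rceil$. Let $A_1,\dots,A_{\mathcal N}$ be sampled from $p^v$. Then $F'_v=\frac1{\mathcal N}\sum_iV_{A_i}$ is $\omega$-close to $F_v$ on $X_v$, except with probability at most*

$$\Bigl(1+\frac{24KR}{\omega\epsilon}\Bigr)^{2m}\exp\Bigl(-\frac{\mathcal N\omega^2}{200\Lambda}\Bigr).$$

**Proof :** Consider the 2-stage problem with feasible set $X_v$ and scenario costs $V_A$. We first show that it can be solved from $n$ samples, for every distribution $q$ on the children of $v$ and every price change $u$ on $X_v$.

Give the path to $v$ probability $1$, replace $p^v$ by $q$, and leave the other transition probabilities unchanged. Run the policy for $u$ until it has made its decision at $v$. Answer its calls at $v$ with the given samples, and simulate its other calls. Given its decisions $x\in X_v$, its expected total cost is at least $\sum_Aq_AV_A(x)+u\cdot x$. The optimum of the modified program is the minimum of this expression over $X_v$. So, by Markov's inequality, $x$ is $\epsilon$-optimal for $(q,u)$ with probability at least $3/4$.

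Now fix $x,y\in X_v$, and let $\epsilon'=\epsilon+\Gamma_{F_v}(x,y)$. Subtract from the prices a subgradient of $F_v$ at $\frac{x+y}2$. This gives an instance of the convex case, with Lipschitz constant $2K$, that is $(n,\epsilon')$-solvable. The midpoint is optimal for it, and the errors of $x$ and $y$ sum to $\Gamma_{F_v}(x,y)\le\epsilon'$. The difference $e=F'_v-F_v$ is unaffected by the change of prices. Lemma 3.6 and (1) give

$$\Pr\bigl[e(x)-e(y)>\omega\epsilon'/2\bigr]\le\exp\Bigl(-\frac{\mathcal N\omega^2}{200\Lambda}\Bigr).$$

Take a union bound over all ordered pairs from a maximal $s$-separated subset of $X_v$, where $s=\frac{\omega\epsilon}{12K}$. Moving $x$ and $y$ to their nearest points in this subset changes each of $e(x)-e(y)$ and $\Gamma_{F_v}(x,y)$ by at most $4Ks$. This adds at most $6Ks=\omega\epsilon/2$ to the bound. ■

**Theorem 5.4** *Let a convex $k$-stage program be $(n,\epsilon)$-solvable online, and let $\kappa\in(0,1]$. Then $\mathcal N=\tilde O(k^2mn/\kappa^2)$ samples per node suffice to ensure that, with probability at least $1-\delta$, every minimizer of $\hat F_{\rm root}$ minimizes $F_{\rm root}$ to within $\kappa\epsilon$. The hidden factors are polylogarithmic in $k$, $m$, $n$, $KR/\epsilon$, $1/\kappa$ and $1/\delta$.*

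**Proof :** Let $\omega=\frac\kappa{4k}$. The sampled tree has at most $\mathcal N^{k-1}$ internal nodes. So for $\mathcal N$ of the stated order, the conclusion of Lemma 5.3 holds at all of them with probability at least $1-\delta$.

On this event, we claim that $\hat F_v$ is $2(k-t)\omega$-close to $F_v$ for every sampled node $v$ on level $t<k$. For $t=k-1$ this holds because $\hat F_v=F'_v$. For smaller $t$, the claim for level $t+1$ and parts (ii) and (i) of Lemma 5.2 show that $\hat F_v$ is $2(k-t-1)\omega$-close to $F'_v$. Part (iii) completes the induction.

Thus $\hat F_{\rm root}$ is $\frac\kappa2$-close to $F=F_{\rm root}$. Let $\hat x$ and $x^*$ be minimizers of these two functions, and put $\Delta=F(\hat x)-F(x^*)$. Since $\Gamma_F(\hat x,x^*)\le\Delta$, closeness gives $\Delta\le\frac\kappa2(\epsilon+\Delta)$. Hence $\Delta\le\kappa\epsilon$. ■

So for fixed $k$, the sampled tree has polynomial size whenever any policy achieves the guarantee with polynomially many samples.

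## 6 The optimal value of the sample average problem

We return to two stages. The expected optimal value of (SAA-P) is at most $OPT$, and it is the usual lower bound for certifying a solution [13]. We now bound its bias. In this section $X$ is any set, the $h_A$ are any bounded functions, and the prices are fixed. We assume only that

> (E) some algorithm that uses $n$ samples has expected error at most $\epsilon$ for every distribution on $\mathcal A$.

For costs bounded by $B$, the converse lemma of Shalev-Shwartz et al. [14] gives a bias of $O(\epsilon+B/\sqrt{\mathcal N}+Bn^2/\mathcal N)$. Our bound does not involve $B$, and needs only $\mathcal N=O(n)$ samples.

Let $\Phi(q)=OPT-\inf_Xh_q$. This function is convex, $\Phi(p)=0$, and the bias is $\mathrm E\,\Phi(\hat p)$. Write $\hat p_n$ for the empirical distribution of $n$ samples from $p$.

**Lemma 6.1** *Under* (E)*, we have $\mathrm E\,\Phi\bigl(\frac{p+\hat p_n}2\bigr)\le6\epsilon$.*

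**Proof :** Discard the scenarios with $p_A=0$. Draw $Q$ from the Dirichlet distribution $\mathrm{Dir}(np)$, and then draw $B_1,\dots,B_{2n}$ independently from $Q$. Recall that, given $B_1,\dots,B_j$, the law of $Q$ is $\mathrm{Dir}(np+\sum_{i\le j}\mathbf 1_{B_i})$. Let $\mu$ be the empirical distribution of $B_1,\dots,B_n$, and let $U=\mathrm E\,\Phi(\frac{p+\mu}2)$.

Run the algorithm on $B_1,\dots,B_n$. Given these samples, $Q$ has mean $\frac{p+\mu}2$, so the conditional expected cost of the output is at least $\inf_Xh_{(p+\mu)/2}$. By (E),

$$\mathrm E\,\Phi(Q)\le U+\epsilon.\tag{2}$$

We next build a copy of $Q$ that is more strongly correlated with $\mu$. Let $Q_0\sim\mathrm{Dir}(np)$ and $(W_0,\dots,W_{2n})\sim\mathrm{Dir}(n,1,\dots,1)$ be independent of each other and of the $B_i$. By the representation of Dirichlet vectors through gamma variables, $W_0Q_0+\sum_{i=1}^{2n}W_i\mathbf 1_{B_i}$ has conditional law $\mathrm{Dir}(np+\sum_{i\le2n}\mathbf 1_{B_i})$. So it has the same law as $Q$.

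For each $i=1,\dots,n$, swap $W_i$ and $W_{n+i}$ if necessary so that the larger comes first. The $B_i$ are exchangeable, so the resulting mixture $\tilde Q$ still has the law of $Q$. Each pair of weights has expected sum $\frac2{3n}$, and before the swap this sum is split in an independent, uniformly distributed proportion. So the larger weight has mean $\frac1{2n}$ and the smaller has mean $\frac1{6n}$. Therefore

$$\mathrm E[\tilde Q\mid B_1,\dots,B_n]=\tfrac13p+\tfrac12\mu+\tfrac16\cdot\tfrac{p+\mu}2=p+\tfrac7{12}(\mu-p).$$

By Jensen's inequality, and because $\Phi$ is convex with $\Phi(p)=0$,

$$\mathrm E\,\Phi(Q)\ge\mathrm E\,\Phi\bigl(p+\tfrac7{12}(\mu-p)\bigr)\ge\tfrac76U.$$

Together with (2), this gives $U\le6\epsilon$.

It remains to replace $\mu$ by $\hat p_n$. In the urn scheme of Blackwell and MacQueen [1], $B_i$ is a fresh sample from $p$ with probability $\frac n{n+i-1}$, and otherwise copies a uniformly chosen predecessor. So $\mu$ has the law of $\frac1n\sum_{i\le n}c_i\mathbf 1_{A_i}$, where the $A_i$ are independent samples from $p$, and the multiplicities $c_i\ge0$ sum to $n$ and are independent of the $A_i$. After permuting the multiplicities at random, each has mean $1$. Jensen's inequality, conditional on the $A_i$, gives $\mathrm E\,\Phi(\frac{p+\hat p_n}2)\le U$. ■

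**Theorem 6.2** *Under* (E)*, for every distribution $p$ and every $\mathcal N\ge2n$,*

$$0\le OPT-\mathrm E\Bigl[\inf_{x\in X}\hat h(x)\Bigr]\le\Bigl(1+\frac{12n}{\mathcal N}\Bigr)\epsilon.$$

**Proof :** The lower bound is Jensen's inequality. For the upper bound, run the algorithm with $\hat p$ as the true distribution. That is, give it the scenarios at $n$ independent, uniformly random positions of the sample. By (E), its output $x$ satisfies $\mathrm E\,\hat h(x)\le\mathrm E\inf_X\hat h+\epsilon$.

Extend the chosen positions by a fixed rule to a set of exactly $n$ positions. Condition on the chosen positions, on the scenarios in this set, and on the coins of the algorithm. Then $x$ is fixed, and $\hat p$ has conditional mean $\bar q=p+\frac n{\mathcal N}(\hat p_n-p)$, where $\hat p_n$ is the empirical distribution of those $n$ scenarios. Hence $\mathrm E\,\hat h(x)\ge\mathrm E\inf_Xh_{\bar q}$. By the convexity of $\Phi$ and Lemma 6.1,

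$$\mathrm E\,\Phi(\hat p)\le\epsilon+\mathrm E\,\Phi(\bar q)\le\epsilon+\frac{2n}{\mathcal N}\,\mathrm E\,\Phi\Bigl(\frac{p+\hat p_n}2\Bigr)\le\epsilon+\frac{12n}{\mathcal N}\,\epsilon.\qquad■$$
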